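\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Local stabilization of all bounded trajectories of generic control-affine systems with known disturbances:\\ a sharp count of the inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smooth systems with $n$ states that are affine in $m<n$ control inputs and in $p$ disturbance inputs. Suppose that $p<m(m-1)/2$ or $4n\le m(m+1)$. Then, for an open and dense set of systems, every bounded trajectory generated by bounded measurable inputs and disturbances can be made locally uniformly asymptotically stable by a time-varying feedback that is $C^\infty$ in the state. The error decays at any prescribed exponential rate. The feedback must know the reference and the disturbance in advance, but only for an arbitrarily short time. For signals with sufficiently many bounded, measured derivatives, a sampled-data controller needs no preview. If both inequalities fail, then every system in a nonempty open set has an equilibrium that no small control correction can stabilize.
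\end{abstract}

\section{Introduction and problem formulation}

This paper deals with trajectory tracking for the systems
\begin{equation}\label{sys}
\dot x=g_0(x)+\sum_{i=1}^m u_i\,g_i(x)+\sum_{j=1}^p w_j(t)\,g_{m+j}(x),\qquad t\ge0 .
\end{equation}
Here $x\in\R^n$ is the state, the $g_j$ are $C^\infty$ vector fields, and $u\in\R^m$ is the control. The disturbance $w\in\R^p$ is known to the controller but is not chosen by it. Throughout, $1\le m<n$ and $p\ge0$.

\section*{Notation and assumptions}
\begin{itemize}
\item $k=m+p$ and $N=m(m+1)/2$.
\item $\mathcal G$ is the space of all systems $g=(g_0,\dots,g_k)$, with the Whitney $C^\infty$ topology.
\item $G=(g_1,\dots,g_m)$ is the input matrix, and $[g_i,g_j]=Dg_j\,g_i-Dg_i\,g_j$.
\item $f(x,z)=g_0(x)+\sum_{j=1}^k z_jg_j(x)$ for $z\in\R^k$.
\item A \emph{reference} is a pair $(x_d,z)$, where $z=(u_d,w)$ is measurable and $\dot x_d=f(x_d,z)$. It is \emph{$M$-bounded} if $|x_d|\le M$ and $|z|\le M$.
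\item $|\cdot|$ is the Euclidean norm, $\be_i$ are the coordinate vectors, and $\lambda$ is always a row vector.
\item $X^+$ is the pseudoinverse of a matrix $X$. Symmetric matrices are ordered as quadratic forms.
\end{itemize}

Given a reference, the tracking error $e=x-x_d$ and the control correction $v=u-u_d$ satisfy
\begin{equation}\label{err}
\dot e=f(x_d+e,z)-f(x_d,z)+G(x_d+e)\,v .
\end{equation}
We look for a feedback $v=v^*(t,e)$ under which $e$ and $v$ stay small and tend to zero whenever the initial error is small.

\citet{Vrabel} solves this problem for $m=n$, also for non-affine systems, when the linearized input matrix has an inverse of at most exponential growth. For $m<n$ he appends fictitious input directions, designs a feedback for the augmented system, and then discards the fictitious inputs. Whether the result stabilizes has to be decided case by case from a further differential equation. This leaves a basic question open: how many inputs does a typical system need if \emph{every} bounded trajectory is to be stabilizable under \emph{every} bounded disturbance?

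We answer this question for the class (\ref{sys}). The property holds on an open dense subset of $\mathcal G$ if
\begin{equation}\label{count}
N>\min\{k,\,2n-1\},\qquad\text{that is,}\qquad p<\frac{m(m-1)}2\quad\text{or}\quad 4n\le m(m+1)
\end{equation}
(Theorem~\ref{main1}). Otherwise it fails on a nonempty open subset (Theorem~\ref{main2}). Thus, however large $n$ is, two inputs suffice when there is no disturbance. Three inputs cope with two disturbances, four with five, and six with fourteen. No matching condition is imposed on the disturbances. The linearization along the reference need not be stabilizable, and it cannot be made so generically (Remark~\ref{rem}).

\section{Analysis of the case $N>\min\{k,2n-1\}$}

Note that (\ref{count}) forces $m\ge2$.

\begin{theorem}\label{main1}
Let (\ref{count}) hold. There are an open dense set $\mathcal O\subset\mathcal G$ and an integer $s=s(n,m,p)$ such that the following is true for every $g\in\mathcal O$ and all $M,\Lambda,T>0$, with constants $\delta,C>0$ that do not depend on the reference.
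\begin{itemize}
\item[(i)] Every $M$-bounded reference on $[0,\infty)$ admits a feedback $v^*(t,e)$ that is piecewise continuous in $t$, is $C^\infty$ in $e\ne0$, and satisfies $|v^*(t,e)|\le|e|^{1/4}$. The map $v^*(t,\cdot)$ uses the reference only on $[t-T,t+T]$. For all $t_0\ge0$ and $|e(t_0)|\le\delta$ the closed-loop solution is unique, and
\begin{equation}\label{decay}
|e(t)|\le C\,|e(t_0)|^{1/9}\exp[-\Lambda(t-t_0)],\qquad t\ge t_0 .
\end{equation}
\item[(ii)] There is also a feedback that is $C^\infty$ in $e$ on all of $\R^n$, obeys the same bound, uses the same data, and makes $e=0$ locally uniformly asymptotically stable. For this feedback, $|e(t)|\le C\exp[-\Lambda(t-t_0)]$ whenever $|e(t_0)|\le\delta$.
\item[(iii)] Suppose in addition that $z\in C^s$ and $|z^{(j)}|\le M$ for $j\le s$. Then no preview is needed. There is a sampled-data controller that computes $v$ from the values of $e,x_d,z,\dots,z^{(s-1)}$ at the last sampling instant and, for $|e(0)|\le\delta$, gives
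\[
|e(t)|+|v(t)|\le C|e(0)|^{1/12}\quad(t\ge0),\qquad e(t)=0,\ v(t)=0\quad (t\ge C|e(0)|^{2/s}).
\]
The sampling instants may accumulate at the settling time.
\end{itemize}
\end{theorem}

We have not tried to optimize the exponents. Two comments explain the statement.

a) We too augment the system, but the added directions are the brackets $[g_i,g_j]$, $1\le i<j\le m$, which small oscillating corrections can realize. The augmented linearization has $N$ inputs. It is uncontrollable on an interval exactly when a solution of
\begin{equation}\label{adj}
\dot x=f(x,z),\qquad \dot\lambda=-\lambda D_xf(x,z),\qquad\lambda\ne0,
\end{equation}
with $x=x_d$, satisfies there the $N$ equations
\begin{equation}\label{goh}
\lambda g_i=0\quad(1\le i\le m),\qquad \lambda[g_i,g_j]=0\quad(1\le i<j\le m).
\end{equation}
A solution of (\ref{adj}), (\ref{goh}) on an interval of positive length, with $z$ bounded and measurable, will be called a \emph{Goh arc}. Constant $x$ is allowed. Condition (\ref{count}) says that the equations (\ref{goh}) outnumber either the $k$ free functions $z_j$ or the $2n-1$ coordinates of $x$ and of the direction of $\lambda$.

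b) The proof of (i) and (ii) uses only that $m\ge2$ and that $g$ has no Goh arc, so it applies to individual systems. For the chained system $\dot x=(u_1,u_2,x_2u_1)^T$, the bracket $[g_1,g_2]$ is, up to sign, the column appended by \citet{Vrabel}. Here (\ref{goh}) forces $\lambda=0$. Hence (i) and (ii) hold whatever drift and disturbance fields are added.

\medskip
Trajectories with a uniformly controllable linearization are stabilized by linear feedback \citep{Walsh}. Equilibria that violate the condition of \citet{Brockett} can often be stabilized by time-varying feedback. From \citet{Coron} we take the idea of reading a feedback off a family of open-loop solutions that do not cross. Oscillating controls that produce Lie brackets are used under bracket rank conditions by \citet{MPS}, \citet{ZG} and \citet{GHZ}, among others. \citet{Lizarraga} found obstructions to stabilizing all references with one regular feedback that sees only their present state and input. The controllers of Theorem~\ref{main1} use more information than this.

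The closest earlier work concerns generic singular trajectories \citep{BK,CJT}. For $p=0$ and $m\ge2$, the generic absence of nontrivial Goh trajectories is stated in \citet{CJT}. Its relation to open-loop local controllability is classical \citep[Chapter 20]{AS}. \citet{IY} showed, for driftless systems, that singular trajectories can persistently lie in the set where the fields are linearly dependent, and they corrected an auxiliary statement of \citet{CJT}. Our argument treats this set directly and does not rely on these papers. The comparison of $N$ with $k$ is dual to the theorem of \citet{GK} that systems with more outputs than inputs are generically observable for all inputs; see also \citet{BJ}. That theorem does not apply here, because the functions (\ref{goh}) cannot be perturbed independently of the dynamics (\ref{adj}). To our knowledge, the count (\ref{count}) and its sharpness are new, and so is the uniform feedback stabilization of all bounded references, even for $p=0$.

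\subsection{Generic absence of Goh arcs}

Let $K$ be a field of characteristic zero. A \emph{$K$-jet} $\bg$ is a family of vectors $g_j^\alpha\in K^n$, where $0\le j\le k$ and $\alpha\in\mathbb N^n$. We treat them as the partial derivatives of $g_0,\dots,g_k$ at one point. They define vectors $g_j$ and $[g_i,g_j]$ and symmetric multilinear maps $D^lg_j$. Let $\bg_l$ be the list of all scalar entries of order $|\alpha|\le l$, and put
\[
L=2n+k+1 .
\]
We call $\bg$ \emph{exceptional} if the length of the list $\bg_L$ exceeds the transcendence degree of $\Q(\bg_L)$ over $\Q$ by more than $n$. Equivalently, $\bg_L$ lies on an irreducible $\Q$-variety of codimension greater than $n$. There are countably many such varieties, which we list as $\Sigma_1,\Sigma_2,\dots$

\begin{lemma}\label{alg}
Let (\ref{count}) hold. Let $\partial$ be a derivation of $K$, let $\bg$ be a $K$-jet, and let $z\in K^k$, $0\ne\lambda\in K^n$. Put $D^lf=D^lg_0+\sum_jz_jD^lg_j$ for $l\ge0$, and $f=D^0f$. If (\ref{goh}) holds and
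\begin{equation}\label{formal}
\partial(D^lg_j)=D^{l+1}g_j(f,\cdot,\dots,\cdot)\quad\text{for all }l,j,\qquad \partial\lambda=-\lambda\,Df,
\end{equation}
then $\bg$ is exceptional.
\end{lemma}

\begin{proof}
We build a field containing $\bg_L$ by adjoining to $\Q$, one after another, auxiliary elements and blocks of entries of $\bg_L$. The \emph{cost} of auxiliary elements is the amount by which they raise the transcendence degree. A block \emph{saves} $b$ if it raises the degree by at most its length minus $b$. This happens, for instance, if it satisfies $b$ independent affine equations over the field built so far. It suffices to show that the savings exceed the costs by more than $n$.

We need one fact of linear algebra. If the linear relations among $X_1,\dots,X_q\in K^n$ form a space of dimension $d'$, then the map
\begin{equation}\label{skew}
(\theta_1,\dots,\theta_q)\mapsto(\theta_jX_i-\theta_iX_j)_{i<j}\qquad\text{has rank}\quad\binom q2-\binom{d'}2 ,
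\end{equation}
where the $\theta_i$ range over row vectors. To see this, change the basis of $K^q$ so that the last $d'$ vectors vanish and the others are independent.

Let $\rho=\operatorname{rank}G$, $d=m-\rho$ and $c=n-\rho$. Then $c\ge d+1$. Suppose that the field built so far contains $r$ independent rows satisfying (\ref{goh}), so that $r\le c$. In a suitable basis over this field, $G$ consists of $r$ zero rows and an $(n-r)\times m$ matrix of rank $\rho$. Hence the block $G$ saves $rm+d(c-r)$. By (\ref{skew}), the block $(Dg_1,\dots,Dg_m)$ then saves $r\binom m2-r\binom d2$. Together they save
\[
S_r=rN+d(c-r)-r\binom d2 .
\]

\emph{Case 1: $N\ge2n$.} Adjoin $\lambda$ divided by one of its nonzero entries, at a cost of at most $n-1$. Since $S_1\ge N$, the net saving is at least $n+1$.

\emph{Case 2: $N>k$ and $f=0$.} By (\ref{formal}), $\partial$ annihilates every entry of $\bg$. So all the rows $\lambda^{(a)}=\partial^a\lambda$ satisfy (\ref{goh}). Let $r\ge1$ be maximal such that $\lambda^{(0)},\dots,\lambda^{(r-1)}$ are independent. Then $\lambda^{(r)}$ is a combination of them, with $r$ coefficients. Differentiating $f=0$ and $\partial\lambda=-\lambda Df$ gives
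\begin{equation}\label{stationary}
\sum_{j=1}^k(\partial^az_j)g_j=0\quad(a\ge1),\qquad
\lambda^{(a)}Dg_0=-\lambda^{(a+1)}-\sum_{j=1}^k\partial^a(z_j\lambda)Dg_j\quad(a\ge0).
\end{equation}
By the Leibniz rule, the second relation is linear and homogeneous in the rows $\lambda^{(b)}$. We may therefore divide all these rows by one nonzero entry of $\lambda$. Now adjoin, in this order:
\begin{itemize}
\item the first $r$ normalized rows, the $r$ coefficients and $z$, at a cost of at most $rn-1+r+k$;
\item $g_j$ and $Dg_j$ for $1\le j\le k$, which saves $S_r$;
\item $\partial z,\dots,\partial^{r-1}z$, at a cost of at most $(r-1)(k-\rho)$, by the first relation in (\ref{stationary});
\item $g_0=-\sum_j z_jg_j$, which saves $n$;
\item $Dg_0$, which saves $rn$, by the second relation for $a<r$.
\end{itemize}
The net saving is at least
\[
n+1+r(N-k-1)+\Big[(r-1)\rho+d(c-r)-r\binom d2\Big].
\]
The square bracket is nonnegative if $d\le1$ or $r=1$. Let $d,r\ge2$. If $dc>n$, then the block $G$ alone saves $dc>n$ over $\Q$, and we are done. Otherwise $\rho=n-c\ge(d-1)c\ge d^2-1$. Then $(r-1)\rho\ge\frac r2(d^2-1)\ge r\binom d2$, and the bracket is again nonnegative.

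\emph{Case 3: $N>k$ and $f\ne0$.} Adjoin $\lambda,z,\partial z,\dots,\partial^Lz$, at a cost of at most $n+k(L+1)$. Let $F_l$ be the field generated by these elements and $\bg_l$. We claim that for $1\le l\le L$ the block of entries of order $l$ saves $N$ over $F_{l-1}$.

Induction on (\ref{formal}) shows that $\partial^a\lambda$, $\partial^ag_i$ and $\partial^{a-1}Dg_i$ have entries in $F_a$. It also shows that, up to terms with entries in $F_{l-1}$,
\[
\partial^lg_i\equiv D^lg_i(f,\dots,f),\qquad
\partial^{l-1}Dg_i\equiv D^lg_i(f,\dots,f,\cdot),\qquad
\partial^l\lambda\equiv-\lambda D^lf(f,\dots,f,\cdot).
\]
Put $X_0=f$ and $\theta_0=\lambda D^lf(f,\dots,f,\cdot)$. For $1\le i\le m$ put $X_i=g_i$ and $\theta_i=\lambda D^lg_i(f,\dots,f,\cdot)$. Apply $\partial^l$ to the first group of equations (\ref{goh}) and $\partial^{l-1}$ to the second. This gives
\begin{equation}\label{top1}
\theta_jX_i-\theta_iX_j\in F_{l-1},\qquad 0\le i<j\le m .
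\end{equation}
Next choose, over $F_0$, a basis $\lambda,\mu_2,\dots,\mu_c$ of the left kernel of $G$ and a basis $\zeta_1,\dots,\zeta_d$ of its right kernel. The entries of $\partial^a\zeta_i$ lie in $F_a$. Apply $\partial^l$ to $G\zeta_i=0$ and multiply by $\mu_b$. The term $\mu_bG\,\partial^l\zeta_i$ vanishes, so
\begin{equation}\label{top2}
\mu_b\,D^lG(f,\dots,f)\,\zeta_i\in F_{l-1},\qquad 2\le b\le c,\quad1\le i\le d .
\end{equation}
We have $f\ne0$, and the rows $\lambda,\mu_2,\dots,\mu_c$ are independent. Hence the entries of $\theta_0,\dots,\theta_m$ and of the rows $\mu_bD^lG(f,\dots,f)$ are independent linear forms in the block of order $l$, with coefficients in $F_0$. The relations among $X_0,\dots,X_m$ have dimension at most $d+1$. By (\ref{skew}), the number of independent equations in (\ref{top1}) and (\ref{top2}) is at least
\[
N-\binom{d+1}2+d(c-1)\ge N .
\]
This proves the claim. The net saving is at least $NL-n-k(L+1)\ge L-n-k=n+1$.
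\end{proof}

Let $\mathcal O_\nu$ be the set of systems $g\in\mathcal G$ whose $L$-jet avoids $\Sigma_1,\dots,\Sigma_\nu$ at every point of $\R^n$. The real points of these varieties form a closed set, which is a finite union of submanifolds of codimension greater than $n$. So $\mathcal O_\nu$ is open. It is also dense. Indeed, Thom's theorem states that the maps whose jet is transverse to a given submanifold form a residual, hence dense, set \citep[Chapter II]{GG}, and in codimension greater than $n$ transversality means avoidance.

\begin{lemma}\label{generic}
Let (\ref{count}) hold. There is $\nu=\nu(n,m,p)$ such that, for every $g\in\mathcal O_\nu$:
\begin{itemize}
\item[(a)] there is no Goh arc;
\item[(b)] along a solution of (\ref{adj}) with smooth $z$, the $N$ functions in (\ref{goh}) and their time derivatives up to order $\nu$ never all vanish at the same instant.
\end{itemize}
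\end{lemma}

\begin{proof}
Each assertion stays true when $\nu$ is increased, so we may treat them separately.

(a) Suppose that for every $\nu$ some system in $\mathcal O_\nu$ has a Goh arc on an interval $I_\nu$. Let $\mathcal A$ be the ring of sequences $(a_\nu)$ of measurable functions $a_\nu:I_\nu\to\R$. Two sequences are identified if they agree almost everywhere for all large $\nu$. Let $K'$ be the quotient of $\mathcal A$ by a maximal ideal. It is a field of characteristic zero.

Let $\mathcal R$ be the ring of polynomials over $\Q$ in the entries of $\lambda$ and of all $g_j^\alpha$. Evaluating $P\in\mathcal R$ along the arcs gives absolutely continuous functions $P_\nu$. This defines a homomorphism $\ev:\mathcal R\to K'$. Let $K\subset K'$ be the fraction field of its image. By the chain rule,
\[
\dot P_\nu=(\mathcal D_0P)_\nu+\sum_{j=1}^k z_{j}(t)\,(\mathcal D_jP)_\nu ,
\]
where $z(t)$ is the input of the $\nu$th arc and $\mathcal D_j$ is the derivation of $\mathcal R$ given by
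\[
\mathcal D_j(D^lg_i)=D^{l+1}g_i(g_j,\cdot,\dots,\cdot),\qquad \mathcal D_j\lambda=-\lambda Dg_j .
\]
The derivative $\dot P_\nu$ vanishes almost everywhere on the zero set of $P_\nu$. So $(\dot P_\nu)$ is a multiple of $(P_\nu)$ in $\mathcal A$. If $z\in(K')^k$ denotes the class of the inputs, it follows that
\begin{equation}\label{ideal}
\ev P=0\quad\Longrightarrow\quad \ev\mathcal D_0P+\sum_{j=1}^kz_j\,\ev\mathcal D_jP=0 .
\end{equation}
Applying a $K$-linear projection of $K'$ onto $K$, we obtain (\ref{ideal}) with some $z\in K^k$. Then the formula $\partial(\ev P)=\ev\mathcal D_0P+\sum_jz_j\ev\mathcal D_jP$ is unambiguous and extends to a derivation of $K$. The images in $K$ of $\lambda$ and of the $g_j^\alpha$ satisfy (\ref{goh}) and (\ref{formal}).

The polynomial $|\lambda|^2$ is positive along every arc. It is therefore invertible in $\mathcal A$, and $\lambda\ne0$ in $K^n$. Likewise, the sum of the squares of the equations of $\Sigma_l$ is positive along the arcs with $\nu\ge l$. So our $K$-jet lies on no $\Sigma_l$. This contradicts Lemma~\ref{alg}.

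(b) Suppose that there is a counterexample for every $\nu$, at the instant $t=0$. Let $K_0$ be the quotient of the ring of real sequences by a maximal ideal that contains the finitely supported sequences. Expand $z$, $\lambda$ and the jets along the $\nu$th solution in Taylor series in $t$, and take the class in $K_0$ of each sequence of coefficients. This gives a solution of (\ref{goh}) and (\ref{formal}) in the field $K_0((t))$, with $\partial=d/dt$. The sums of squares used in (a) have nonzero constant terms. We reach the same contradiction.
\end{proof}

From now on $\nu$ is as in Lemma~\ref{generic} and $\mathcal O=\mathcal O_\nu$. For a reference on $[0,\tau]$, let $\dot\Phi=D_xf(x_d,z)\Phi$ with $\Phi(0)=I$. Put
\[
B=(b_1,\dots,b_m)=\Phi^{-1}G(x_d),\qquad b_{ij}=\Phi^{-1}[g_i,g_j](x_d),
\]
\[
W(t)=\int_0^tBB^T,\qquad W=W(\tau),\qquad U=\int_0^\tau\sum_{1\le i<j\le m}b_{ij}b_{ij}^T .
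\]
For $\eta\in\R^n$, the number $\eta^T(W+U)\eta$ is the integral of the sum of the squares of the functions (\ref{goh}) along $\lambda=\eta^T\Phi^{-1}$. For $g\in\mathcal O$ this has two consequences.
\begin{itemize}
\item[(G1)] For fixed $M$ and $\tau$, the least eigenvalue of $W+U$ has a positive lower bound over all $M$-bounded references.
\item[(G2)] Fix $M$ and $s$. If $z$ is a polynomial of degree less than $s$, and $|x_d(0)|$ and all $|z^{(j)}(0)|$ are at most $M$, then $W+U\ge m^2\tau^{2\nu+2}I$ for all $\tau$ below a threshold depending only on $g,M,s$.
\end{itemize}
For (G1), note that any sequence of $M$-bounded references has a subsequence along which $z$ converges weakly-$*$ and $x_d,\Phi$ converge uniformly. The equations are affine in $z$, so they pass to the limit. The limit of $W+U$ is positive definite by Lemma~\ref{generic}(a).

For (G2), let $|\eta|=1$. By Lemma~\ref{generic}(b) and compactness, the $\nu$-jet at $t=0$ of the vector of functions (\ref{goh}) is bounded away from zero. The derivative of order $\nu+1$ is bounded. Taylor's formula shows that $\eta^T(W+U)\eta$ is at least a positive constant times $\tau^{2\nu+1}$ for small $\tau$.

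\subsection{Feedback design on one interval}

Two difficulties have to be overcome. First, a measurable reference input can resonate with any oscillation fixed in advance. We therefore adapt the oscillations to the reference. Second, $W$ can have eigenvalues of every size, so the directions that require brackets depend on the size of the error. We handle this with a scale-dependent norm. Fix $\vartheta=1/100$.

\begin{lemma}\label{step}
Let $m\ge2$, $g\in\mathcal G$ and $M>0$. There are $\tau_0,\kappa_0\in(0,1)$ with the following property. Let an $M$-bounded reference on $[0,\tau]$, $\tau\le\tau_0$, satisfy $W+U\ge m^2\kappa I$, where $0<\kappa\le\kappa_0$. Then there is a continuous $v^*:[0,\tau]\times\R^n\to\R^m$ such that:
\begin{itemize}
\item $|v^*(t,e)|\le|e|^{1/4}$, and all $e$-derivatives of $v^*$ exist and are continuous where $e\ne0$;
\item through each point $(\bar t,\bar e)$ with $|\bar e|\le\kappa^{23}$ passes exactly one solution of (\ref{err}) with $v=v^*(t,e)$. It is defined on $[0,\tau]$ and satisfies
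\begin{equation}\label{onestep}
\max_{[0,\tau]}|e|\le|\bar e|^{1/3},\qquad |e(\tau)|\le(1-\vartheta/2)\,|e(0)| .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
In this proof $C$ and $O(\cdot)$ depend only on $g$ and $M$, and $\kappa_0$ is taken small in terms of them. Put $H_i=\Phi^{-1}Dg_i(x_d)\Phi$, so that $b_{ij}=H_jb_i-H_ib_j$. The functions $b_i$ and $H_i$ are bounded by $C$ and are $C$-Lipschitz. The hypothesis implies $\kappa\le C\tau$.

\emph{Step 1: the oscillations.} Let $h=\kappa^5$. Assign the intervals $J=[lh,(l+1)h]\subset[0,\tau]$ cyclically to the pairs $i<j\le m$. Let $b_J$ be the value of the corresponding $b_{ij}$ at the left end $t_J$ of $J$. Retain $J$ only if
\begin{equation}\label{retain}
\int_J\tr(B^TW^+B)\le\kappa^3 .
\end{equation}
The same integral over $[0,\tau]$ equals $\tr(W^+W)\le n$. So the discarded intervals have total length at most $n\kappa^2$. From now on $J$ denotes a retained interval. Put
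\[
V(t)=\sum_{J\subset[0,t]}h\,b_Jb_J^T,\qquad V=V(\tau).
\]
Then $V=\binom m2^{-1}U+O(\kappa^2)$, and hence $W+V\ge\kappa I$.

For each $J$, with its pair $(i,j)$, there are smooth functions $\beta_J,\gamma_J$, supported in the interior of $J$, such that
\begin{equation}\label{loops}
\int_J\beta_J\dot\gamma_J=h,\qquad|\dot\beta_J|+|\dot\gamma_J|\le Ch^{-1/2},\qquad\int_J\dot\beta_J\,b_i=\int_J\dot\gamma_J\,b_j=0 .
\end{equation}
To construct them, fix $2n+1$ pairs $(\beta,\gamma)$ of smooth functions with $\int\beta\dot\gamma=1$, different pairs having disjoint compact supports in $(0,1)$. Transplant them affinely to $J$ and multiply by $\sqrt h$. Every combination with a unit coefficient vector has the first two properties. The third imposes only $2n$ linear conditions on the coefficients.

\emph{Step 2: the norms.} For $\eps>0$ put
\[
\Gamma_\eps=W+\eps V,\qquad \|\eta\|_\eps^2=\frac{\eta^T\Gamma_\eps^{-1}\eta}{\kappa^2\eps}.
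\]
For $\eps\le1$ we have $\kappa\eps I\le\Gamma_\eps\le CI$. For $\eps\le\eps'$ we have $\Gamma_\eps\le\Gamma_{\eps'}\le(\eps'/\eps)\Gamma_\eps$. Therefore
\begin{align}
\kappa^{3/2}\eps\,\|\eta\|_\eps&\le|\eta|\le C\kappa\sqrt\eps\,\|\eta\|_\eps&&(\eps\le1),\label{n1}\\
(\eps/\eps')\|\eta\|_\eps&\le\|\eta\|_{\eps'}\le(\eps/\eps')^{1/2}\|\eta\|_\eps&&(\eps\le\eps'),\label{n2}\\
\|X\Gamma_\eps^{-1}\eta\|_\eps&\le\|\eta\|_\eps&&(0\le X\le\Gamma_\eps).\label{n3}
\end{align}
By (\ref{n2}), each $y\ne0$ has a unique scale $\eps(y)$ with $\|y\|_{\eps(y)}=1$. By the implicit function theorem and (\ref{n2}), this scale is smooth in $y$, and
\begin{equation}\label{deps}
|d\eps(y)\,\eta|\le2\eps(y)\,\|\eta\|_{\eps(y)} .
\end{equation}
Put $\eps(0)=0$ and $\eps_1=\kappa^{20}$. Let $\Omega=\{y:\eps(y)<\eps_1\}$. This is the open unit ball of $\|\cdot\|_{\eps_1}$.

\emph{Step 3: an expansion.} To a parameter $P=(y,\pi,\sigma,\omega)\in\R^n\times\R^n\times\R\times\R^n$ we associate the initial error $e(0)=y$ and the control
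\[
v(t;P)=-B(t)^T\pi+\dot a(t).
\]
Here, on an interval $J$ with pair $(i,j)$,
\[
a_i=\sigma\beta_J,\qquad a_j=-(b_J^T\omega)\gamma_J ,
\]
and the other components of $a$ vanish. Outside the retained intervals, $a=0$. Fix $\eps\le\eps_1$, and assume that the norm
\[
|P|_\eps=\max\big\{\|y\|_\eps,\ \|\Gamma_\eps\pi\|_\eps,\ |\sigma|/\sqrt\eps,\ |\omega|/\sqrt\eps\big\}
\]
is at most $1$. Then $\pi^T\Gamma_\eps\pi\le\kappa^2\eps$, so that
\begin{equation}\label{sizes}
\|B^T\pi\|_{L^2}\le\kappa\sqrt\eps,\qquad|\pi|\le\sqrt\kappa,\qquad|a|\le C\sqrt{\eps h},\qquad|\dot a|\le C\sqrt{\eps/h}.
\end{equation}

In the variable $\xi=\Phi^{-1}e$, equation (\ref{err}) reads $\dot\xi=Bv+\sum_iv_iH_i\xi+Q_t(\xi)$ up to terms of third order, where $Q_t$ is a bounded quadratic map. The map $(y,v)\mapsto\xi(t)$ is smooth on a fixed neighborhood of $0$ in $\R^n\times L^1$. By Gronwall's inequality for the variational equations, its derivatives up to order three are bounded there by $C$.

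The linear part of this map is $\xi_0+\xi_1$, where
\[
\xi_0(t)=y-W(t)\pi,\qquad\xi_1(t)=\int_0^tB\dot a .
\]
By (\ref{loops}), $\xi_1$ vanishes outside the interiors of the intervals $J$, and $|\xi_1|\le C\sqrt{\eps h}$. Each $b_i(t)$ lies in the range of $W$, and $\Gamma_\eps\ge W$. Hence $b_i^T\Gamma_\eps^{-1}b_i\le b_i^TW^+b_i$. The Cauchy--Schwarz inequality on a single $J$ and (\ref{retain}) now give
\begin{equation}\label{xi1}
\|\xi_1(t)\|_\eps\le\frac{\kappa^{3/2}\,C\sqrt\eps}{\kappa\sqrt\eps}=C\sqrt\kappa .
\end{equation}

The quadratic part is
\[
\int_0^t\Big(\sum_iv_iH_i(\xi_0+\xi_1)+Q(\xi_0+\xi_1)\Big).
\]
The quantities $|\xi_0|$, $\|\dot\xi_0\|_{L^1}$, $|\xi_1|$, $|a|$ and $\|B^T\pi\|_{L^1}$ are all $O(\kappa\sqrt\eps)$. After one integration by parts in $\int\dot a_iH_i\xi_0$, every term except $\int\sum_i\dot a_iH_i\xi_1$ is therefore $O(\kappa^2\eps)$. On $J$ we have $\xi_1=B(t_J)a+O(\sqrt\eps\,h^{3/2})$. Freezing the $H_l$ at $t_J$ as well, we find
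\[
\int_J\sum_l\dot a_lH_l\xi_1=b_J\int_Ja_i\dot a_j+O(\eps h^2)=-\sigma h\,b_Jb_J^T\omega+O(\eps h^2).
\]
There are at most $1/h$ intervals, and an incomplete one contributes $O(\eps h)$. So the quadratic part is $-\sigma V(t)\omega+O(\kappa^2\eps)$. The error here is a quadratic map of $P$. By polarization, its differential obeys the same bound.

Finally, $|y|+\|v\|_{L^1}\le C\sqrt{\eps/h}\,|P|_\eps$ and $(\eps/h)^{3/2}\le\kappa^2\eps$. So the Taylor remainder and its differential obey this bound too. Altogether,
\begin{equation}\label{expansion}
\begin{gathered}
\xi(t)=y-W(t)\pi-\sigma V(t)\omega+\xi_1(t)+R_t(P),\\
|R_t(P)|\le C\kappa^2\eps,\qquad|DR_t(P)P'|\le C\kappa^2\eps\,|P'|_\eps .
\end{gathered}
\end{equation}

\emph{Step 4: a family of solutions that do not cross.} For $0\ne y\in\Omega$ define $P(y)$ by
\[
\eps=\eps(y),\qquad\pi=\vartheta\,\Gamma_\eps^{-1}y,\qquad\sigma=\sqrt\eps,\qquad\omega=\sqrt\eps\,\pi .
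\]
Put $P(0)=0$, and let $\Psi_t(y)$ be the resulting $\xi(t)$. We have $|P(y)|_\eps\le1$.

Differentiating in a direction $\eta$ gives $\Gamma_\eps\,d\pi=\vartheta(\eta-d\eps\,V\Gamma_\eps^{-1}y)$. By (\ref{n3}) and (\ref{deps}), $\|\Gamma_\eps d\pi\|_\eps\le3\vartheta\|\eta\|_\eps$. It follows that $|DP(y)\eta|_\eps\le C\|\eta\|_\eps$. By the same inequalities, the term $(W(t)+\eps V(t))\pi$ of (\ref{expansion}) has $\|\cdot\|_\eps$-norm at most $\vartheta$, and its derivative has norm at most $5\vartheta\|\eta\|_\eps$. The terms $\xi_1$, which is linear in $P$, and $R_t$ contribute $O(\sqrt\kappa)$ to both bounds, by (\ref{xi1}) and (\ref{n1}). Hence, for small $\kappa_0$,
\begin{equation}\label{near}
\|\Psi_t(y)-y\|_{\eps(y)}\le2\vartheta,\qquad\|D\Psi_t(y)\eta-\eta\|_{\eps(y)}\le6\vartheta\|\eta\|_{\eps(y)} .
\end{equation}
In particular, $\Psi_t$ is continuous at $0$ and is a local diffeomorphism elsewhere.

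We show that $\Psi_t$ is injective on $\Omega$. Let $\Psi_t(y)=\Psi_t(y')$, where $y\ne0$ and $\eps=\eps(y)\ge\eps(y')$. By (\ref{near}) and (\ref{n2}), $\|y-y'\|_\eps\le4\vartheta$. Each point $y''$ of the segment from $y$ to $y'$ thus has $1-4\vartheta\le\|y''\|_\eps\le1$. By (\ref{n2}), $\eps/2\le\eps(y'')\le\eps$, and so $\|\cdot\|_\eps\le\|\cdot\|_{\eps(y'')}\le2\|\cdot\|_\eps$. Integrating (\ref{near}) along the segment gives $\|y-y'\|_\eps\le12\vartheta\|y-y'\|_\eps$. Hence $y=y'$.

If $|\bar e|\le\kappa^{23}$, then $\bar\xi=\Phi(t)^{-1}\bar e$ has $\|\bar\xi\|_{\eps_1}\le1/4$, by (\ref{n1}). The map $y\mapsto\bar\xi+y-\Psi_t(y)$ then sends the ball $\|y\|_{\eps_1}\le1/3$ into itself. By Brouwer's theorem, $\bar e=\Phi(t)\Psi_t(y)$ for some $y$ in this ball.

\emph{Step 5: the feedback.} Take a smooth $\chi:\Omega\to[0,1]$ with compact support, equal to $1$ where $\|y\|_{\eps_1}\le1/2$. Define
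\[
v^*\big(t,\Phi(t)\Psi_t(y)\big)=\chi(y)\,v(t;P(y)),\qquad y\in\Omega,
\]
and $v^*=0$ at all other points. By Step 4 and the inverse function theorem, $v^*$ is well defined and has the stated regularity where $e\ne0$.

Let $e(t)=\Phi(t)\Psi_t(y)$ and $\eps=\eps(y)>0$. By (\ref{near}), $1/2\le\|\Psi_t(y)\|_\eps\le2$. Since $\kappa\ge\eps^{1/20}$, (\ref{n1}) gives
\begin{equation}\label{tube}
\eps^{11/10}\le|e(t)|\le\eps^{1/2},\qquad0\le t\le\tau .
\end{equation}
The function $B^T\pi$ is $C$-Lipschitz. By (\ref{sizes}), its maximum modulus $S$ therefore satisfies $S^2\min\{S,\tau\}\le C\kappa^2\eps$. As $\kappa\le C\tau$, we get $S\le C\eps^{1/3}$. Also $|\dot a|\le C\eps^{3/8}$. Thus
\[
|v(t;P(y))|\le C\eps^{1/3}\le\eps^{11/40}\le|e(t)|^{1/4}.
\]
This proves the bound on $v^*$, and with it the continuity at $e=0$.

The curves $e(t)$ with $\|y\|_{\eps_1}\le1/2$ are closed-loop solutions, and they cover all points with $|\bar e|\le\kappa^{23}$. Solutions are locally unique away from $0$, and by (\ref{tube}) the curves with $y\ne0$ never meet $0$. Hence the solution through each such point is unique. This includes $\bar e=0$, because a solution leaving $0$ would have to coincide with one of the nonzero curves.

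The first inequality in (\ref{onestep}) follows from (\ref{tube}). For the second, $\xi_1(\tau)=0$, so (\ref{expansion}) and (\ref{n1}) give
\[
\Psi_\tau(y)=(1-\vartheta)y+R_\tau,\qquad|R_\tau|\le C\kappa^2\eps\le C\sqrt\kappa\,|y| .
\]
Since $\Phi(\tau)=I+O(\tau)$, it remains to take $\tau_0$ and $\kappa_0$ small.
\end{proof}

\subsection{Proof of Theorem \ref{main1}}

(i) Choose $\tau\le\min\{\tau_0,T\}$ with $1-\vartheta/2\le\exp[-3\Lambda\tau]$. By (G1), one $\kappa\le\kappa_0$ serves all $M$-bounded references on intervals of length $\tau$. Use the feedback of Lemma~\ref{step} on each interval $[l\tau,(l+1)\tau)$, and put $\delta=\kappa^{69}$.

Let $t_1\ge t_0$ be the first grid point. By (\ref{onestep}), $|e(t)|\le|e(t_0)|^{1/3}\le\kappa^{23}$ on $[t_0,t_1]$. Then, by induction,
\[
|e(t_1+l\tau)|\le|e(t_0)|^{1/3}\exp[-3\Lambda l\tau].
\]
The first inequality in (\ref{onestep}) now gives (\ref{decay}) with $C=\exp[2\Lambda\tau]$.

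(ii) Let $\varrho(t)=\delta\exp[-9\Lambda t]$. Multiply the feedback of (i) by $\psi(|e|/\varrho(t))$, where $\psi$ is smooth, $0\le\psi\le1$, $\psi=0$ on $[0,1/2]$, and $\psi=1$ on $[1,\infty)$. The product is $C^\infty$ in $e$.

Let $|e(t_0)|\le\delta$ and $t\ge t_0$. If $|e|>\varrho$ on $[t_0,t]$, then (\ref{decay}) holds. Otherwise apply (\ref{decay}) from the last instant in $[t_0,t]$ at which $|e|\le\varrho$. In both cases
\[
|e(t)|\le C\max\big\{|e(t_0)|^{1/9}\exp[-\Lambda(t-t_0)],\ \exp[-\Lambda t]\big\}.
\]
This proves the stated decay.

For uniform stability, fix $\eta>0$ and choose $T_1$ with $C\exp[-\Lambda T_1]\le\eta$. If $|e(t_0)|$ is small, the last estimate gives $|e(t)|\le\eta$ for $t\ge T_1$. On $[0,T_1]$ the feedback vanishes for $|e|\le\varrho(T_1)/2$. There Gronwall's inequality gives $|e(t)|\le\eta$ for small $|e(t_0)|$. Neither smallness condition depends on $t_0$ or on the reference.

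(iii) Put $s=92(\nu+1)$, and decrease $\delta$ if necessary. At a sampling instant $t_l$, starting with $t_0=0$, let $e_l=e(t_l)$. If $e_l=0$, use $v=0$ from then on. Otherwise put
\[
\tau_l=|e_l|^{2/s},\qquad\kappa_l=\tau_l^{2\nu+2},\qquad t_{l+1}=t_l+\tau_l ,
\]
so that $\kappa_l^{23}=|e_l|$. Let $\hat z$ be the Taylor polynomial of $z$ at $t_l$ of degree $s-1$. Let $\hat x_d$ be the trajectory that it generates from $x_d(t_l)$.

For small $\delta$, this predicted reference is $(M+1)$-bounded on $[t_l,t_{l+1}]$. By (G2), it satisfies the hypothesis of Lemma~\ref{step} with $\kappa=\kappa_l$. Let $\hat e$ be the closed-loop solution of the lemma that starts at $e_l$. Apply the correction $v(t)=v^*(t,\hat e(t))$ to the actual system.

We have $|z-\hat z|\le C\tau_l^s=C|e_l|^2$, so Gronwall's inequality gives $|e-\hat e|\le C|e_l|^2$ on the interval. By (\ref{onestep}),
\[
|e_{l+1}|\le(1-\vartheta/4)|e_l|,\qquad|e|+|v|\le C|e_l|^{1/12}\quad\text{on }[t_l,t_{l+1}].
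\]
Hence $\sum_l\tau_l\le C|e(0)|^{2/s}$, and $e$ tends to $0$ as $t$ tends to this sum. Afterwards we use $v=0$. This completes the proof of Theorem~\ref{main1}.\qed

\section{Analysis of the case $N\le\min\{k,2n-1\}$}\label{negative}

In this case a constant reference has enough parameters to solve (\ref{goh}) in a way that survives perturbation. Write $x=(x',x_n)$, and normalize $\lambda=(\lambda',1)$. We construct a model system with drift
\[
g_0(x)=(-x',\ x_n+|x'|^2).
\]

\emph{The control fields.} Consider the $2n-1-m$ coordinates
\[
x_1,\dots,x_n,\ \lambda_{m+1},\dots,\lambda_{n-1}.
\]
Assign distinct coordinates $\zeta_{ij}$ from this list to the $\binom m2$ pairs $\{i,j\}\subset\{1,\dots,m\}$, in such a way that a coordinate $x_i$ with $i\le m$ goes only to a pair containing $i$. This is possible because $\binom m2\le2n-1-m$. For $m\ge3$, give $x_i$ to $\{i,i+1\}$, with indices modulo $m$, and distribute the other coordinates at will. For $m=2$, use $x_1$. For $m=1$ there is no pair.

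Write each pair as $(i,j)$, with $i$ first if its coordinate is $x_i$. Start from $g_j=\be_j$ for $1\le j\le m$. For each pair $(i,j)$, add to $g_j$ the term
\[
\tfrac12x_i^2\,\be_n\ \text{ if }\zeta_{ij}=x_i,\qquad
x_ix_l\,\be_n\ \text{ if }\zeta_{ij}=x_l,\ l>m,\qquad
x_i\,\be_l\ \text{ if }\zeta_{ij}=\lambda_l .
\]
Among $x_1,\dots,x_m$, this term involves only $x_i$. Hence, up to terms of second order in $(x,\lambda')$,
\begin{equation}\label{lin1}
\lambda g_i=\lambda_i,\qquad\lambda[g_i,g_j]=\zeta_{ij}.
\end{equation}

\emph{The disturbance fields.} Take $g_j=a_j+(c_jx')\be_n$ for $m<j\le N$, with vectors $a_j$ and rows $c_j$ to be chosen, and take $g_j=0$ for $j>N$. Set $z_j=0$ for $j>N$. Consider the $2n+N$ equations
\begin{equation}\label{equil}
f(x,z)=0,\qquad\lambda D_xf(x,z)=\mu\lambda,\qquad\text{and (\ref{goh})}
\end{equation}
in the $2n+N$ unknowns $x,\lambda',\mu,z_1,\dots,z_N$. They have the solution $x=0$, $\lambda'=0$, $\mu=1$, $z=0$.

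Put $a_j=\be_j$ and $c_j=0$ for $j\le m$. The linearization of the first two groups of equations is then
\[
x'=\sum_jz_ja_j',\qquad x_n=-\sum_jz_ja_{j,n},\qquad\lambda'=(x')^T+\tfrac12\sum_jz_jc_j,\qquad\mu=1 .
\]
By the choice of $(a_j,c_j)$, an input $z_j$ with $j>m$ can thus displace $(x,\lambda')$ in any prescribed direction. Let each of these $\binom m2$ inputs move its own coordinate $\zeta_{ij}$ and no other coordinate. The linearized equations (\ref{lin1}) then force first $z_1=\dots=z_m=0$, and then $z=0$. So the Jacobian of (\ref{equil}) is invertible.

By the implicit function theorem, every system that is close enough to the model in $C^3$ on the unit ball has a solution $(x^*,\lambda,\mu,z^*)$ of (\ref{equil}) near that of the model. The pair $(x^*,z^*)$ is a constant reference.

\emph{A function that small corrections cannot decrease.} For such a system, let $G=G(x^*)$, which has rank $m$. Let $Y$ be the matrix with columns $-(\lambda Dg_i(x^*))^T$, $1\le i\le m$. By (\ref{goh}), $G^TY$ is symmetric. Hence the matrix
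\[
S=YG^++(YG^+)^T-(G^+)^TG^TYG^+
\]
is symmetric and satisfies $SG=Y$. It is small, because $Y=0$ for the model. Put
\[
\phi(e)=\lambda e+\tfrac12e^TSe .
\]
Then, with constants that are uniform near the model,
\[
D\phi(e)\,g_i(x^*+e)=O(|e|^2)\quad(1\le i\le m),\qquad
D\phi(e)\,f(x^*+e,z^*)=\mu\phi(e)+Q(e)+O(|e|^3).
\]
Here $Q$ is a quadratic form that tends to $|e'|^2$ as the system tends to the model.

Choose the neighborhood of the model and $\eta>0$ so small that $\mu\ge3/4$ and, whenever $|e|,|v|\le\eta$, the solutions of (\ref{err}) satisfy
\[
\dot\phi\ge\mu\phi+|e'|^2-\tfrac14|e|^2,\qquad|\phi-e_n|\le\tfrac13|e|,\qquad|\phi|\le\tfrac18 .
\]
The second inequality gives $e_n^2\le\frac92\phi^2+\frac12|e'|^2$. Therefore
\[
\dot\phi\ge\mu\phi-2\phi^2\ge\phi/2\qquad\text{wherever }\phi>0 .
\]
If $\phi(e(0))>0$, then $\phi$ grows exponentially for as long as $|e|,|v|\le\eta$, so these bounds cannot hold forever. The open set $\{\phi>0\}$ contains all small positive multiples of $\lambda^T$. We have proved the following result.

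\begin{theorem}\label{main2}
Let (\ref{count}) fail, that is, let $p\ge m(m-1)/2$ and $4n>m(m+1)$. There are a nonempty open set $\mathcal N\subset\mathcal G$ and $\eta>0$ such that every $g\in\mathcal N$ has a constant reference with the following property. For an open set of initial errors, whose closure contains $0$, no measurable correction $v$ keeps $|e(t)|\le\eta$ and $|v(t)|\le\eta$ for all $t\ge0$. In particular, each conclusion of Theorem~\ref{main1} fails for $g$ once $M$ is large enough to bound this reference.
\end{theorem}

\begin{example}
For $n=3$, $m=2$ and $p=1$ the model is
\[
\dot x_1=-x_1+u_1+w,\qquad\dot x_2=-x_2+u_2,\qquad\dot x_3=x_3+x_1^2+x_2^2+\tfrac12x_1^2u_2-2x_1w .
\]
Small corrections cannot stabilize its origin. If the disturbance is removed, this is an accident. By Theorem~\ref{main1}, an arbitrarily small change of $g_0,g_1,g_2$ then makes all bounded references stabilizable. With the disturbance present, no small change of the fields achieves this. By Theorem~\ref{main2}, the obstruction only moves to nearby constant values of $x_d$, $u_d$ and $w$.
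\end{example}

\begin{remark}\label{rem}
Two variants of the construction show the limits of Theorem~\ref{main1}.

First, it cannot be obtained from the linearization alone. For any $m<n$ and any $p$, take the drift above and $g_i=\be_i$ for $i\le m$. Omit the bracket equations from (\ref{equil}), and use only $z_1,\dots,z_m$. The Jacobian is again invertible. So an open set of systems has an equilibrium with an uncontrollable eigenvalue $\mu>0$. There $\frac d{dt}\lambda e=\mu\lambda e+O(|e|^2+|v|^2)$. This rules out a linear estimate $|e(t)|+|v(t)|\le C|e(0)|$ valid for all $t\ge0$ and all small $e(0)$.

Second, the affine dependence on $u$ is essential. Consider $\dot x'=-x'$, $\dot x_n=x_n+|x'|^2+|u|^2$. The equations $f=0$, $\lambda D_xf=\mu\lambda$, $\lambda D_uf=0$ have a solution at the origin, with invertible Jacobian in $(x,\lambda',\mu,u)$. The argument above applies to all nearby systems with $\phi(e)=\lambda e$. Hence, for every number of inputs, an open set of non-affine systems has an equilibrium that small corrections cannot stabilize.
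\end{remark}

\section{Conclusions}

For underactuated systems that are affine in the controls and in the known disturbances, local stabilizability of all bounded references by small corrections is generic exactly when $p<m(m-1)/2$ or $4n\le m(m+1)$. In this range, the feedback can be taken smooth in the state, the rate of convergence is arbitrary, and an arbitrarily short preview suffices. For sufficiently smooth signals, a sampled-data controller works without preview. Outside this range, a constant disturbance already produces an obstruction that survives all small perturbations of the system.

The order $\nu$ in Lemma~\ref{generic}, and with it the number $s$ of derivatives in Theorem~\ref{main1}(iii), comes from a compactness argument. We have not found explicit values for them, nor the best exponents in Theorem~\ref{main1}.

\begin{thebibliography}{99}

\bibitem[Agrachev and Sachkov(2004)]{AS}
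Agrachev, A. A., \& Sachkov, Yu. L. (2004). \emph{Control Theory from the Geometric Viewpoint}. Springer.

\bibitem[Balde and Jouan(1998)]{BJ}
Balde, M., \& Jouan, P. (1998). Genericity of observability of control-affine systems. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 3, 345--359.

\bibitem[Bonnard and Kupka(1997)]{BK}
Bonnard, B., \& Kupka, I. (1997). Generic properties of singular trajectories. \emph{Annales de l'Institut Henri Poincar\'e, Analyse Non Lin\'eaire}, 14, 167--186.

\bibitem[Brockett(1983)]{Brockett}
Brockett, R. W. (1983). Asymptotic stability and feedback stabilization. In \emph{Differential Geometric Control Theory} (pp. 181--191). Birkh\"auser.

\bibitem[Chitour et~al.(2008)]{CJT}
Chitour, Y., Jean, F., \& Tr\'elat, E. (2008). Singular trajectories of control-affine systems. \emph{SIAM Journal on Control and Optimization}, 47, 1078--1095. arXiv:math/0607455.

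\bibitem[Coron(1995)]{Coron}
Coron, J.-M. (1995). On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law. \emph{SIAM Journal on Control and Optimization}, 33, 804--833.

\bibitem[Gauthier and Kupka(1996)]{GK}
Gauthier, J.-P., \& Kupka, I. (1996). Observability for systems with more outputs than inputs and asymptotic observers. \emph{Mathematische Zeitschrift}, 223, 47--78.

\bibitem[Golubitsky and Guillemin(1973)]{GG}
Golubitsky, M., \& Guillemin, V. (1973). \emph{Stable Mappings and Their Singularities}. Springer.

\bibitem[Grushkovskaya et~al.(2026)]{GHZ}
Grushkovskaya, V., Hrani\v{c}kov\'a, M., \& Zuyev, A. (2026). Hyperexponential stabilization of nonholonomic systems by oscillating controls. arXiv:2611.15324.

\bibitem[Ishikawa and Yukuno(2016)]{IY}
Ishikawa, G., \& Yukuno, W. (2016). Dependence of vector fields and singular controls. arXiv:1602.02465.

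\bibitem[Liz\'arraga(2004)]{Lizarraga}
Liz\'arraga, D. A. (2004). Obstructions to the existence of universal stabilizers for smooth control systems. \emph{Mathematics of Control, Signals, and Systems}, 16, 255--277.

\bibitem[Morin et~al.(1999)]{MPS}
Morin, P., Pomet, J.-B., \& Samson, C. (1999). Design of homogeneous time-varying stabilizing control laws for driftless controllable systems via oscillatory approximation of Lie brackets in closed loop. \emph{SIAM Journal on Control and Optimization}, 38, 22--49.

\bibitem[Vrabel(2017)]{Vrabel}
Vrabel, R. (2017). Stabilization and state trajectory tracking problem for nonlinear control systems in the presence of disturbances. arXiv preprint, September 2017.

\bibitem[Walsh et~al.(1994)]{Walsh}
Walsh, G., Tilbury, D., Sastry, S., Murray, R., \& Laumond, J.-P. (1994). Stabilization of trajectories for systems with nonholonomic constraints. \emph{IEEE Transactions on Automatic Control}, 39, 216--222.

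\bibitem[Zuyev and Grushkovskaya(2019)]{ZG}
Zuyev, A., \& Grushkovskaya, V. (2019). On stabilization of nonlinear systems with drift by time-varying feedback laws. arXiv:1904.10219.

\end{thebibliography}

\end{document}
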